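# Differential positivity beyond the basin of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is strictly differentially positive in the basin of a hyperbolic stable limit cycle, and in the basin of a hyperbolic stable fixed point with a real, strictly dominant eigenvalue. We ask whether such a basin can fill a closed manifold, up to a null set, while the system is strictly differentially positive on the whole manifold. For smooth systems on closed connected manifolds of dimension at least two, the answer separates the two attractors. For a fixed point, the only obstruction is the Euler characteristic, and the same holds for a pair of limit cycles. A single limit cycle with a dense basin forces a surface to be the Klein bottle, and an orientable three-manifold to carry a taut foliation transverse to the cycle. This excludes $S^3$ and $SO(3)$. We give examples with a single cycle on the Klein bottle, on certain torus bundles and, with a contractible cycle, in every even dimension at least four.

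## I. Introduction

A system is differentially positive when its linearized flow preserves a field of cones [2]. Mauroy, Forni and Sepulchre [1] built such cones from Koopman eigenfunctions and obtained converse results for hyperbolic fixed points and limit cycles. They later treated all normally hyperbolic attractors of dimension one [3]. From these results, fixed points and limit cycles look equally compatible with differential positivity.

These cone fields live on the basin of attraction. On a closed state manifold, such as a torus or a rotation group, the basin is never the whole space. At best it has full measure, and the eigenfunctions degenerate on its boundary. A contracting cone field on the whole manifold is a stronger certificate: it is uniform, and it survives small $C^1$ perturbations of the dynamics. This suggests a question.

*Which closed manifolds carry a strictly differentially positive system for which almost every trajectory converges to one fixed point, or to one limit cycle?*

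We show that every basin of a fixed point with a strictly dominant real eigenvalue can be completed in this way, on every closed connected manifold of the same dimension $n\ge2$ and zero Euler characteristic. The same manifolds carry systems in which two limit cycles attract almost everything. One limit cycle is impossible on $T^2$, $S^3$ and $SO(3)$. The obstruction comes from the phase of the oscillation and, in dimension three, from Novikov's theorem on foliations.

To our knowledge the question has not been considered. Convergence results on compact sets [4] and on globally orderable manifolds [5] take the cone field as given. In smooth dynamics, a contracting cone field amounts to a dominated splitting [6], whose topological consequences have been studied mainly for diffeomorphisms [7], [8]. The closest existence result for flows that we know is that every closed oriented three-manifold carries a projectively Anosov flow [9]. There the cones live in the quotient by the flow direction, so they do not see the phase. The closest obstruction is that of Burago and Ivanov [10] for diffeomorphisms with three invariant bundles, the extreme ones uniformly contracted and expanded. Our systems have only two bundles, with no such uniformity.

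Our construction uses the transverse discs of Ishii's flow-spines [14] and the idea of dynamics on a branched surface, due to Williams and Christy [15]. Our obstruction uses the contact structures that Mitsumatsu [13] and Eliashberg and Thurston [12] attach to dominated flows, Sullivan's duality [17], and a theorem of Massoni [11] that builds on [10] and on work of Colin and Firmo. The study of unstable leaves on a transverse torus follows the treatment of hyperbolic attractors in [15], [16].

Section II collects the tools. Section III extends a local model to a closed manifold. Section IV contains the global converse results and the obstruction, and Section V gives examples with one cycle. The propositions are proved in the appendix.

## II. Differential positivity on closed manifolds

### A. Cone fields and domination

Throughout, $\mathcal X$ is a closed connected Riemannian manifold of dimension $n\ge2$. The system $\dot x=f(x)$ is $C^\infty$, with flow $\psi^t$. We write $Yg$ for the derivative of a function $g$ along a vector field $Y$.

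**Definition 1.** The system is *strictly differentially positive* if there are continuous fields of closed, convex, pointed, solid cones $\mathcal R(x)\subset\operatorname{int}\mathcal K(x)\cup\{0\}$ and a time $t_0$ such that $\partial\psi^t(x)\mathcal K(x)$ lies in $\mathcal K(\psi^t(x))$ for all $t\ge0$, and in $\mathcal R(\psi^t(x))$ for all $t\ge t_0$.

**Lemma 1.** The system is strictly differentially positive if and only if there are a continuous unit vector field $\mathbf w$ and a continuous one-form $\alpha$, with $\alpha(\mathbf w)=1$, such that $E=\ker\alpha$ is invariant and, for some $C,\lambda>0$,

$$\partial\psi^t\,\mathbf w=J^t\;\mathbf w\circ\psi^t,\qquad \|\partial\psi^t|_E\|\le Ce^{-\lambda t}J^t\qquad(t\ge0),\tag{1}$$

where $J^t>0$. The cones can then be chosen quadratic and smooth, and $\mathbf w$ is the Perron-Frobenius vector field.

*Proof.* Necessity is the classical cone criterion [2], [6]. For sufficiency, write $J^t=\exp\int_0^t r\circ\psi^s\,ds$ with $r$ continuous, and put $b=2r-\lambda$. Let $\pi$ be the projection on $E$ along $\mathbf w$, and set

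$$q_0=\alpha^2-|\pi\,\cdot|^2,\qquad q_t=e^{-\int_0^tb\circ\psi^sds}(\psi^t)^*q_0,\qquad \bar q=\int_0^Lq_t\,dt .$$

The form $\bar q$ is positive on $\mathbf w$ and negative definite on $E$. By (1), $q_L-q_0$ is positive definite for large $L$. These properties persist if $q_0$ and $b$ are replaced by uniformly close smooth objects. Since $\mathcal L_f\bar q=b\bar q+q_L-q_0$, the half of $\{\bar q\ge0\}$ containing $\mathbf w$ is mapped strictly inside itself for every $t>0$. Compactness gives $\mathcal R$. ∎

### B. Gluing along a trapping region

A continuous field of rays is *dominant* on a set if, along trajectory segments in that set, it is invariant and its growth exceeds the norm of $\partial\psi^t$ on the quotient by a factor $C^{-1}e^{\lambda t}$. Dually, a continuous nonvanishing one-form is *dominant* if its cooriented kernel is invariant, and the growth on the quotient exceeds the norm on the kernel by such a factor.

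**Lemma 2.** Let $A$ be a compact domain, possibly with corners, with $f$ pointing strictly inward on $\partial A$. Let $R=\mathcal X\setminus\operatorname{int}A$. Suppose that $\mathbf w$ is dominant on $R$, that $\alpha$ is dominant on $A$, and that $\alpha(\mathbf w)>0$ on $\partial A$. Then the system is strictly differentially positive on $\mathcal X$.

*Proof.* On $R$, normalize covectors by $a(\mathbf w)=1$. The normalized pullback by $\psi^t$ is then affine, with linear part of norm $O(e^{-\lambda t})$. Extend the normalized $\alpha|_{\partial A}$ to a continuous normalized form $a$ on $R$.

The entrance time $e:R\to[0,\infty]$ into $A$ is continuous. The normalized pullbacks of $a$ over the time $\min(t,e(x))$ are therefore continuous, and they converge uniformly as $t\to\infty$. The limit extends $\alpha$ invariantly to $R$. The dual argument extends $\mathbf w$ to $A$. Every trajectory segment has at most one piece in $R$ and one in $A$, so (1) holds. ∎

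### C. Two results from contact topology

Let $\mathcal X$ be oriented and three-dimensional. A *$C^0$-foliation* is a topological foliation by $C^1$ surfaces tangent to a continuous plane field. It is *taut* if a closed transversal passes through every point. We use two published results.

- **(ET)** [12, Thm. 2.4.1]. If $\beta$ is a smooth nonvanishing one-form with $\beta\wedge d\beta\ge0$ (resp. $\le0$) and not identically zero, then $\ker\beta$ is a $C^0$ limit of positive (resp. negative) contact structures.
- **(M)** [11, Main Theorem and §0.1.3]. If a smooth volume-preserving vector field is transverse to a positive and to a negative contact structure, then it is transverse to a taut $C^0$-foliation without spherical leaves.

## III. From local models to global cone fields

Let $W$ be a smooth nonvanishing vector field on $\mathcal X$. Let $Q$ be a compact hypersurface, possibly with boundary, that is transverse to $W$ and whose interior meets every orbit of $W$. After rescaling $W$, its flow embeds $Q\times[-3,3]$ with $W=\partial_y$. Put

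$$A=Q\times[-1,1],\qquad R=\mathcal X\setminus\operatorname{int}A .$$

A *fibre* is a maximal orbit segment of $W$ in $R$. By compactness, fibres have bounded length. Each runs from $\operatorname{int}Q\times\{1\}$ to $\operatorname{int}Q\times\{-1\}$, and it may pass finitely often along the side $\partial Q\times[-1,1]$.

**Definition 2.** A *local model* is a smooth vector field $f_0$ on $A$, pointing strictly inward, together with a smooth integrable one-form $\alpha_0$ that is dominant for $f_0$ and satisfies $\alpha_0(W)>0$. A vector at a point of $\partial A$, with component $\xi^h$ along $Q$, is *admissible* if it satisfies each of the following conditions that applies at that point:

$$\begin{aligned}&\xi^h\text{ points strictly into }Q&&\text{on }\partial Q\times[-1,1],\\&\alpha_0(\xi^h)>\alpha_0(f_0)&&\text{on }Q\times\{1\},\\&\alpha_0(\xi^h)<\alpha_0(f_0)&&\text{on }Q\times\{-1\}.\end{aligned}\tag{2}$$

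The next result reduces the extension of a model to linear inequalities, which can be solved one fibre at a time.

**Proposition 1.** Suppose that along each fibre there is a field of tangent vectors, transported by the flow of $W$, that is admissible wherever the fibre meets $\partial A$. Then $\mathcal X$ carries a strictly differentially positive system that equals $f_0$ on a slightly smaller forward invariant box. Almost every trajectory enters this box. On $R$, the Perron-Frobenius vector field is $W/|W|$.

## IV. Converse results on closed manifolds

### A. Fixed points and pairs of limit cycles

By Lemma 1 and the Poincaré-Hopf theorem, strict differential positivity on $\mathcal X$ requires $\chi(\mathcal X)=0$. For fixed points nothing else is required.

**Proposition 2 (One fixed point).** Let $\chi(\mathcal X)=0$. Consider a smooth complete system on $\mathbb R^n$ with a fixed point whose eigenvalues satisfy $0>\lambda_1>\Re\lambda_j$ for $j\ge2$. Then $\mathcal X$ carries a strictly differentially positive system with a fixed point whose basin has full measure, and the two systems are smoothly conjugate on their basins.

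**Proposition 3 (Two limit cycles).** If $\chi(\mathcal X)=0$, then $\mathcal X$ carries a strictly differentially positive system with two hyperbolic stable limit cycles whose basins together have full measure.

In particular, both results hold on every closed connected manifold of odd dimension $n\geq 3$.

### B. One limit cycle

Let $\Gamma$ be a hyperbolic stable limit cycle with period $T$ and basin $\mathcal B$. Its asymptotic phase $\tau:\mathcal B\to\mathbb R/T\mathbb Z$ is smooth and satisfies $f\tau=1$ [18], [19]. The dominant Koopman eigenfunction is $e^{2\pi i\tau/T}$. The set $Z=\mathcal X\setminus\mathcal B$ is nonempty, since $\mathcal B$ is not compact.

**Lemma 3.** Suppose that the system is strictly differentially positive and that $\mathcal B$ is dense. Up to a change of sign of $(\mathbf w,\alpha)$, the following hold.

1. The function $h=\alpha(f)$ is positive on $\mathcal B$ and zero on $Z$, and $\alpha=h\,d\tau$ on $\mathcal B$.
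2. There is no fixed point, and $\mathbf w$ is uniformly expanded on $Z$. On $\mathcal X\setminus\Gamma$, the field $\mathbf w$ is independent of $f$ and generates a unique continuous flow $\eta^r$, whose orbit segments shrink exponentially under $\psi^{-t}$.
3. Let $z\in Z$ have period $P$, and suppose that $\eta^r(z)\in\mathcal B$ for all $r\ne0$. For $\varepsilon>0$, the images $\Gamma^\pm$ of the orbit of $z$ under $\eta^{\pm\varepsilon}$ satisfy
$$\oint_{\Gamma^+}d\tau<P<\oint_{\Gamma^-}d\tau .$$
In particular, they are not homotopic in $\mathcal B$.

*Proof.* 1) We have $h\circ\psi^t=J^th$. If $h$ vanished on $\Gamma$, then (1) would give a Floquet multiplier greater than one. So we may take $h>0$ on $\mathcal B$. Near a point where $h\neq0$, the factor $J^t$ is bounded for $t\ge0$, and hence so is $\partial\psi^t$. Nearby trajectories stay close forever, and density puts the point in $\mathcal B$. On $\mathcal B$, vectors of $E$ decay, so they are annihilated by the invariant form $d\tau$.

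2) Consider a fixed point with dominant eigenvalue $\lambda_1$. If $\lambda_1>0$, then $h$ changes sign on its strong unstable curve. If $\lambda_1<0$, it attracts an open set. If $\lambda_1=0$, the dynamics on its centre curve is $\dot s=k(s)\ge0$ with $k(0)=0$. Points with small $s<0$ then stay near the fixed point, and by the reduction principle [20] so does an open set. All three cases contradict 1) or density.

On $Z$ the nonvanishing field $f$ lies in $E$, so (1) shows that $J^t$ grows exponentially. Every backward trajectory off $\Gamma$ approaches $Z$. This gives the independence of $f$ and $\mathbf w$, and the strong unstable manifold theorem [19] gives $\eta^r$. Its orbits do not reach $\Gamma$ in finite length. Indeed, $h\mathbf w$ commutes with the flow, so it changes the time needed to cross a fixed tube around $\Gamma$ at a bounded rate.

3) We have $\psi^P\eta^\varepsilon(z)=\eta^{\varepsilon'}(z)$ with $\varepsilon'>\varepsilon$. Thus $\Gamma^+$ is homotopic in $\mathcal B$ to a trajectory of duration $P$, closed by an arc along $-\mathbf w$. For $\Gamma^-$ the closing arc runs along $+\mathbf w$. Since $d\tau(\mathbf w)>0$, the inequalities follow. ∎

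**Proposition 4 (One limit cycle).** Suppose that a strictly differentially positive system on $\mathcal X$ has a hyperbolic stable limit cycle $\Gamma$ with a dense basin.

1. If $n=2$, then $\mathcal X$ is the Klein bottle.
2. If $n=3$ and $\mathcal X$ is orientable, then $\Gamma$ is transverse to a taut $C^0$-foliation without spherical leaves. Hence $\mathcal X$ is aspherical, and $\Gamma$ has infinite order in $\pi_1(\mathcal X)$.

**Remark 1.** Nothing is assumed about the dynamics on $Z$. Proposition 4 shows that the number two in Proposition 3 is optimal on $T^2$, $S^3$, $SO(3)$, lens spaces and $S^2\times S^1$. It is also optimal on the hyperbolic three-manifolds of [21], which have no taut foliation.

## V. Examples with one limit cycle

The first family below shows that the Klein bottle does occur, and that the topological conclusions of Proposition 4.2 do not carry over to all closed manifolds of higher dimension. The second shows that Proposition 4.2 is not vacuous.

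**Proposition 5.** Each of the following manifolds carries a strictly differentially positive system with a hyperbolic stable limit cycle whose basin has full measure.

1. The nonorientable linear $S^{n-1}$-bundle over the circle, for every even $n\ge2$. For $n\ge4$ the cycle is contractible.
2. The mapping torus of any matrix in $SL(2,\mathbb Z)$ with trace greater than $2$.

## VI. Conclusion

Within their basins, fixed points and limit cycles obey similar converse theorems. On a closed manifold, the basin of a fixed point can always be completed when $\chi=0$, whereas the phase of a single oscillation restricts the topology of the state space.

The question is settled here for fixed points, for pairs of cycles, and for one cycle on surfaces. For one cycle in dimension $n\ge3$ we have no classification. In particular, we do not claim that a taut foliation is sufficient, and we do not know whether $\chi=0$ is sufficient for $n\ge4$.

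## Appendix

### Proof of Proposition 1

*Step 1: a vector field that preserves the fibres.* Given a fibre, follow the orbits of $W$ from a small disc around its initial point until they reach a neighbourhood of its final point. The intersection of this tube with $R$ is relatively open and is a union of fibres. Compactly supported functions, vector fields and metrics on the disc lift to smooth $W$-invariant objects on $R$. Finitely many tubes cover $R$, so we obtain a partition of unity $\nu_j$ with $W\nu_j=0$.

The conditions (2) are open and convex. Patching therefore gives a smooth field $Y$ on $\mathcal X$ that is admissible on $\partial A$ and commutes with $W$ on $R$. It also gives a $W$-invariant metric $G$ on $T\mathcal X/\mathbb RW$ over $R$.

Add a multiple of $W$ to $Y$ so that $\alpha_0(Y)=\alpha_0(f_0)$ on $A$. By (2), $Y$ now points strictly into $A$. Extend this multiple so that $y\,dy(Y)<0$ on $Q\times\{1\le|y|\le2\}$. On $R$ we then have

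$$[Y,W]=-r_0W,\qquad |\mathcal L_YG|\le2LG$$

for a smooth function $r_0$ and a constant $L$. Adding any further multiple of $W$ to $Y$ leaves $\mathcal L_YG$ unchanged.

*Step 2: fibres that touch the side.* Let $N$ be the compact union of these fibres. Let $\rho$ be a defining function of $\partial Q$, positive inside $Q$. Each passage $l$ of a tube $j$ along the side turns $\rho$ into a $W$-invariant function $\rho_{jl}$ on that tube. Take a new cover by tubes so thin that $Y\rho_{jl}>0$ on their closures in $R$, and set

$$p=\sum_{j,l}\nu_j\,\delta\arctan(\rho_{jl}/\delta),\qquad Yp=\sum_{j,l}\frac{\nu_j\,Y\rho_{jl}}{1+\rho_{jl}^2/\delta^2}+O(\delta).$$

At a point of $N$, for each $j$ with $\nu_j>0$, one of the $\rho_{jl}$ vanishes. So $Yp>0$ on $N$ for small $\delta$. Both $p$ and $Yp$ are constant on fibres.

Rescale $p$ so that $Yp>-1/2$ on $R$, and choose $c\in(0,1/2)$ with $Yp\ge3c$ on $N$. Let $\zeta\in[0,1]$ be a smooth function of $Yp$, equal to $1$ where $Yp\le c$ and to $0$ where $Yp\ge2c$. Then $\zeta$ vanishes near $N$, and

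$$\zeta+Yp\ge c\quad\text{on }R.\tag{3}$$

*Step 3: stretching the fibres.* Off $N$, the time $s$ along a fibre and its total time $\ell\ge4$ are smooth functions. Take a smooth $\beta\ge0$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$, and put

$$m=\zeta\,(s-\ell/2)\,\beta(s)\,\beta(\ell-s).$$

This function extends smoothly by zero over $N\cup A$. On $A'=Q\times[-2,2]$ it satisfies $ym\le0$, and outside $A'$ it satisfies $Wm=\zeta$.

Define $f=Y+\kappa mW$ on $R$. Trajectories in $A'$ enter $A$ in bounded time. Outside $A'$, the direction $W$ is invariant and grows at the rate $r_0+\kappa\zeta$. Since $fp=Yp$, inequality (3) gives

$$\int_0^t\zeta\ge ct-2\max|p|$$

along trajectories in $R$. On the quotient by $W$, all growth rates lie in $[-L,L]$, whatever the value of $\kappa$.

Choose $\kappa$ with $\kappa c>\max|r_0|+nL$. Then $W$ is dominant on $R$. Moreover, the Jacobian of $\psi^t$ tends uniformly to infinity on the compact invariant set of points that never enter $A$. That set therefore has measure zero.

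*Step 4: the interior of the box.* In a thin collar of $\partial A$, both $Y$ and $f_0$ cross the boundaries of the smaller concentric boxes inward. Let $f$ pass from $Y$ to $f_0$ in this collar by convex combination. Then $f-f_0$ is tangent to the foliation $\ker\alpha_0$, so $f$ preserves that foliation. The collar is crossed in bounded time, so $\alpha_0$ is dominant for $f$ on $A$. Lemma 2 applies. ∎

### Proof of Propositions 2 and 3

*The transversal.* We need $W$ and $Q$, with $Q$ diffeomorphic to $D^{n-1}$ for Proposition 2 and to $S^1\times D^{n-2}$ for Proposition 3.

Let $n\ge3$, and take any nonvanishing $W$. Cover $\mathcal X$ by finitely many compact flow boxes and treat them in turn. Each orbit segment of a box meets the transverse discs already chosen in finitely many points, so a small new transverse disc can be placed across it at a free level. By compactness we obtain finitely many disjoint discs whose interiors meet all orbits.

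Join their boundaries in a tree by disjoint arcs that are nowhere tangent to $W$. This condition is generic, since $n\ge3$. Thicken the arcs to bands transverse to $W$, which is possible because the hyperplanes containing a given direction and transverse to $W$ form a convex set. After smoothing corners we obtain one disc. Joining to it a small transverse copy of $S^1\times D^{n-2}$ gives the second type.

For $n=2$, take the suspension of an irrational rotation or of a reflection of the circle. Let $Q$ be the circle, or an arc whose interior meets all orbits.

Finally, enlarge $Q$ slightly to an open hypersurface. The $k$-tuples of its distinct points lying on a common orbit form countably many $(n-1)$-manifolds. By multijet transversality [22], after a small perturbation of the defining function $\rho$, the map $(\rho(q_1),\dots,\rho(q_k))$ has zero as a regular value on each of them. Thus the conormals of the side passages of any fibre, transported along $W$, are linearly independent. Each fibre therefore carries a transported vector $\xi$ that satisfies the first condition of (2).

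*One fixed point.* The eigenvalue $\lambda_1$ is not a sum of two or more eigenvalues. By [18, Thm. 1], it has a smooth real Koopman eigenfunction $y$ with nonzero differential at the fixed point. Complete it to local coordinates in which

$$\dot x=F(x,y),\qquad\dot y=\lambda_1y,$$

and the symmetric part of $\partial_xF(0)$ is less than $\lambda_1I$. On a box $|x|\le a$, $|y|\le b$ with $b\ll a\ll1$, the vector field points inward and $dy$ is dominant.

Rescale this box to $A$ and take $\alpha_0=dy$. The last two conditions of (2) both reduce to $\lambda_1<0$, so Proposition 1 applies. The identification near the fixed point extends by the flows to a conjugacy of the basins.

*Two limit cycles.* On $S^1\times D^{n-2}\times[-1,1]$ take

$$\dot\theta=2-4y^2,\qquad\dot x=-4x,\qquad\dot y=y(1-4y^2),\qquad\alpha_0=dy-y\,d\theta .$$

Then $\mathcal L_{f_0}\alpha_0=(1-4y^2)\alpha_0$. On the kernel, the growth rate is $-8y^2$ along $\partial_\theta+y\partial_y$ and $-4$ along $x$. So $\alpha_0$ is dominant.

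Since $\alpha_0(f_0)=-y$, a small positive multiple of $\xi$ satisfies (2), and Proposition 1 applies. Every trajectory of the model with $y\ne0$ converges to one of the hyperbolic cycles $x=0$, $y=\pm1/2$. ∎

### Proof of Proposition 4

**Case $n=2$.** Since $\chi=0$, we only have to exclude the torus. There are no fixed points, so $\Gamma$ is essential. Cutting along $\Gamma$ and applying the Poincaré-Bendixson theorem shows that each trajectory in $Z$ converges to a periodic orbit in $Z$. Such an orbit is repelling by Lemma 3.2. Hence $Z$ consists of isolated periodic orbits.

The two push-offs $\Gamma^\pm$ of one of these orbits lie in the essential annulus $\mathcal B$. They are homotopic in the torus, and hence in $\mathcal B$. This contradicts Lemma 3.3.

**Case $n=3$.** We first replace the isochrons by a foliation of $\mathcal B$ that is transverse to $\mathbf w$ and is tangent to $f$ near $Z$. We then turn it into a pair of contact structures on $\mathcal X$.

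*Step 0: the orbit torus.* Write $\mathcal B\setminus\Gamma=S\times\mathbb R$, where the torus $S$ is the space of trajectories. The second coordinate $D$, called the *depth*, satisfies $fD=-1$. It tends to $-\infty$ at $\Gamma$ and to $+\infty$ at $Z$. It may be changed by adding any smooth function on $S$.

The field $v=h\mathbf w$ is invariant and satisfies $d\tau(v)=1$. By Lemma 3.2, it projects to a continuous, nonvanishing, uniquely integrable field $V$ on $S$. Also $|v|\le Ce^{-\lambda'D}$ for $D\ge0$ and some $\lambda'>0$. The functions $c=vD$ and $\theta=\tau+D\pmod T$ descend to $S$, and

$$V\theta=1+c.\tag{4}$$

We use two facts.

**(A)** *Let $K\subset S$ be compact and $b$ continuous. If $\int b\,d\mu>0$ for every $V$-invariant probability $\mu$ supported in $K$, then $b+Vg>0$ on $K$ for some smooth $g$.*

This is the duality of [17]. If there were no such $g$, the Hahn-Banach theorem would give a probability $\mu$ on $K$ with $\int b\,d\mu\le0$ and $\int Vg\,d\mu=0$ for all smooth $g$. This $\mu$ is invariant, by the superposition principle [23, Thm. 8.2.1] and uniqueness of trajectories.

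**(B)** *If a continuous one-form on $\{D\ge a\}$ is positive on $\mathbf w$ and has an invariant kernel, then its direction converges uniformly to that of $\alpha$ as $D\to\infty$.*

This follows from (1), by pulling back from the compact set $\{D=a\}$.

*Step 1: some invariant probability has $\int c\,d\mu\ge0$.* Otherwise (A) lets us choose $D$ with $vD<0$ everywhere, and (B) applies to $-dD$. Since $\mathcal B$ is dense, there is a short curve, with $\alpha>0$ on its tangent, that runs in $\mathcal B$ and ends on $Z$. By (B), $D$ decreases near the end of this curve. This contradicts $D\to+\infty$.

*Step 2: closed orbits of $V$.* If $V$ has no closed orbit, it is a suspension with irrational rotation number, and so it is uniquely ergodic. Otherwise its closed orbits are parallel essential circles. Their union is compact, and every ergodic measure is carried by one of them.

On a closed orbit we have $\oint c\ne0$. Otherwise it would lift to a closed orbit of $\mathbf w$, whose backward images would be arbitrarily short. Call the orbit *outward* if $\oint c>0$ and *inward* if $\oint c<0$. If closed orbits exist, Step 1 shows that one is outward. By (4), outward orbits have $\oint d\theta>0$. Since all closed orbits are parallel, each has $\oint d\theta\ne0$.

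We claim that *no orbit of $V$ goes from an outward orbit $\gamma_1$ to an inward orbit $\gamma_2$*.

Suppose one does. Then so do all orbits in an open annulus $\mathcal A$ between $\gamma_1$ and $\gamma_2$. Their lifts tend to $\Gamma$ at both ends, so they are complete orbits of $\eta^r$ contained in $\mathcal B$.

Let $\sigma$ be one such lift, parametrized as an orbit of $v$, with deepest point $\sigma(0)$. In each direction the depth eventually drops by a definite amount per turn. It is therefore monotone on each half-line up to bounded fluctuations, and it spends a uniformly bounded time in each unit interval. Hence, for $a\ge0$, the points of $\psi^{-s}\sigma$ at depth at least $a$ lie in an arc of length $O(e^{-\lambda'a})$, uniformly in $s$.

Let $z\in Z$ be a limit point of $x_s=\psi^{-s}\sigma(0)$ as $s\to\infty$. For fixed $r\ne0$, the estimate bounds the depth of $\eta^r(x_s)$ from above. So $\eta^r(z)\in\mathcal B$, and the corresponding parameters on $\sigma$ tend to infinity with the sign of $r$. Thus $\eta^r(z)$ lies over $\gamma_1$ for $r<0$ and over $\gamma_2$ for $r>0$.

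A lift of $\gamma_1$ is mapped to itself by the flow at time $\oint_{\gamma_1}c$. Its endpoint $z$ is therefore periodic. Move the loop $\Gamma^-$ of Lemma 3.3 slightly so that it lies over $\mathcal A$, and apply $\eta^r$ for $0\le r\le2\varepsilon$. This homotopy stays in $\mathcal B$ and ends arbitrarily close to $\Gamma^+$. It contradicts Lemma 3.3, and the claim follows.

*Step 3: a function on $S$.* We first define a smooth function $\varphi_0$ with $V\varphi_0\ge0$. If there is no inward orbit, take $\varphi_0=1$.

Otherwise, define the *type* of a closed orbit as the pair of signs of $\oint c$ and $\oint d\theta$. The type is locally constant on the union of the closed orbits. So only finitely many complementary annuli are bounded by orbits of different types. Each of these annuli contains a smooth closed transversal parallel to its boundary.

These transversals cut $S$ into cyclically ordered blocks, each containing closed orbits of a single type. There is an outward block, and by Step 2 the field $V$ enters every outward block on both sides. We can therefore assign the value $1$ to the outward blocks and distinct negative values to the others, increasing in the direction of crossing. Smoothing the jumps in thin collars of the transversals gives $\varphi_0$.

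Choose a smooth function $u:\mathbb R\to\mathbb R$ with the following properties:

- $u(s)=s$ for $s\ge0$, and $u(s)=0$ for all sufficiently negative $s$;
- at the value of each block, $u$ has the sign of $\oint d\theta$ in that block.

By Step 1, (4) and this choice, $u(\varphi_0)V\theta$ has positive integral for every invariant probability. By (A), there is a smooth $g$ with $u(\varphi_0)V\theta+Vg>0$ on $S$. For small $\delta>0$, the function $\varphi=\varphi_0+\delta g$ satisfies

$$V\varphi+\delta u(\varphi)V\theta=V\varphi_0+\delta\big(Vg+u(\varphi_0)V\theta\big)+O(\delta^2)>0.\tag{5}$$

Ergodic measures supported in $K=\{\varphi\le1/2\}$ lie on inward orbits. By (A) again, there is a second depth function $D'$ with $vD'<0$ over $K$.

*Step 4: a foliation of the basin.* For any smooth $\Phi$, the form

$$\omega_\Phi=d\Phi+\delta u(\Phi)\,d\tau$$

is integrable. It is positive on $\mathbf w$ exactly when

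$$v\Phi+\delta u(\Phi)>0.\tag{6}$$

Define $\Phi_0$ on $\mathcal B\setminus\Gamma$ by $\Phi_0=\varphi$ on $\{D=0\}$ and $f\Phi_0=-\delta u(\Phi_0)$. Where it is positive, it is the Koopman eigenfunction $\varphi e^{\delta D}$. We have

$$\omega_{\Phi_0}(f)=0,\qquad\mathcal L_f\omega_{\Phi_0}=-\delta u'(\Phi_0)\,\omega_{\Phi_0}.$$

So (5) gives (6) for $\Phi_0$ everywhere. The function $\Phi_0$ is bounded below, and it is less than $1/2$ near $\Gamma$. Choose $a$ so that $\Phi_0>2$ at all points over $S\setminus K$ with $D'\ge a$.

Let $\Phi_1=k(D')$, where $k$ is smooth, nonincreasing, equal to $1$ on $(-\infty,a]$, and tends to $-\infty$. If $k$ is steep enough where $k\le0$, then $\Phi_1$ satisfies (6) over $K$. It also satisfies (6) on $\{D'\le a\}$. At all remaining points $\Phi_1<\Phi_0-1$.

The set $\{|\Phi_0-\Phi_1|\le1/2\}$ is compact, and both functions satisfy (6) there. Let $\Phi$ be a smoothed maximum of $\Phi_0$ and $\Phi_1$. In the smoothing region, $d\Phi$ is a convex combination of $d\Phi_0$ and $d\Phi_1$, and the three values are arbitrarily close. So $\Phi$ satisfies (6). It equals $1$ near $\Gamma$ and $\Phi_0$ near $Z$.

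Thus $\omega=\omega_\Phi$ defines a smooth foliation of $\mathcal B$ transverse to $\mathbf w$. Near $Z$ this foliation is invariant and tangent to $f$.

*Step 5: two contact structures.* By orientability, there is a continuous field $e\in E$ near $Z$ such that $(f,e,\mathbf w)$ is a positive frame. For a form $\beta$ with $\beta(f)=0$ and $\beta(\mathbf w)>0$, call $\beta(e)/\beta(\mathbf w)$ its *slope*. Pullback by the flow acts on slopes by increasing affine maps. On $Z$ these maps are linear and contract to zero, by (1).

Take a smooth such form $\beta_0$ with positive slope, and put

$$r=\frac{(\mathcal L_f\beta_0)(\mathbf w)}{\beta_0(\mathbf w)},\qquad\beta_s=e^{-\int_0^sr\circ\psi^tdt}(\psi^s)^*\beta_0,\qquad\beta=\int_0^L\beta_s\,ds .$$

On $Z$ we have $\beta_s(\mathbf w)=\beta_0(\mathbf w)$ and $\beta_s(e)>0$, and $\beta_L(e)<\beta_0(e)$ for large $L$. Since $\mathcal L_f\beta=r\beta+\beta_L-\beta_0$, the slope of $(\psi^s)^*\beta$ is positive and has negative derivative at $s=0$. These strict inequalities persist near $Z$ when $r$ is replaced by a close smooth function. Then $\beta$ is a smooth contact form near $Z$. By (B), its slope exceeds that of $\omega$ at large depth.

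At large depth, regard planes containing $f$ as lines tangent to $S$. Then $\ker\omega$ is a fixed line field. Let $\vartheta$ be the angle from it to $\ker\beta$, measured in the sector that avoids $V$. We have shown that $\vartheta>0$ and $\partial\vartheta/\partial D>0$.

Multiply $\vartheta$ by a nondecreasing function of $D$ that passes from $0$ to $1$. This joins $\ker\omega$ to $\ker\beta$ by a monotone rotation. The result is a smooth plane field on $\mathcal X$, transverse to $\mathbf w$, that satisfies the hypothesis of (ET). Starting from a negative slope gives the opposite sign. We obtain a positive and a negative contact structure, both transverse to $\mathbf w$. By (1), their pullbacks under $\psi^t$ converge uniformly to $E$.

*Step 6: tautness.* Call a curve *positive* if $\alpha>0$ on its tangent. Any two points of $\mathcal B$ are joined by a positive curve. To see this, take a path between them whose total phase increment is positive, and slide its points along the flow until the phase increases linearly.

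Since $\mathcal B$ is dense, every point lies on a short positive arc with both ends in $\mathcal B$, and hence on a positive loop. By general position, this loop can be taken smooth, embedded, and either equal to $\Gamma$ or disjoint from it.

In a thin tube around such a loop, a bump multiple of the area form of the normal disc is a closed two-form. It is dual to a divergence-free field on which $\alpha\ge0$, with strict inequality near the loop. A finite sum of these fields is a volume-preserving field $U$ with $\alpha(U)>0$ everywhere and with $\Gamma$ as an orbit.

For large $t$, both pulled-back contact structures are transverse to $U$. Now (M) gives the foliation. By Novikov's theorem in its $C^0$ form [24], $\pi_2(\mathcal X)=0$ and closed transversals have infinite order in $\pi_1(\mathcal X)$. Hence $\mathcal X$ is aspherical. ∎

### Proof of Proposition 5

*Sphere bundles.* Let $n=2k$. Let $W$ be the suspension of the orientation-reversing isometry

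$$\sigma(z_1,\dots,z_k)=(z_2,\dots,z_k,\bar z_1)$$

of the unit sphere of $\mathbb C^k$. The set $Q=\{|z_1|^2\ge1/(2k)\}$ is $S^1\times D^{n-2}$, and its interior meets every orbit. On $A$ use the coordinates

$$\tau=\arg z_1+y|z_1|^2,\qquad x=(z_2,\dots,z_k),\qquad y,$$

and the model $\dot\tau=1$, $\dot x=-x$, $\dot y=-y$, $\alpha_0=d\tau$.

A fibre starting at $z$ ends at $\sigma^jz$ for some $1\le j\le k$. Its side passages occur at points $\sigma^lz$ with $0<l<j$. Choose a tangent vector at $z$ that increases $|z_{l+1}|$ and fixes $\arg z_{l+1}$ for each such $l$, at the expense of $|z_1|$.

Add a fast positive rotation of $z_1$. If $j<k$, also add a fast negative rotation of $z_{j+1}$. If $j=k$, the conjugation in $\sigma$ already turns the first rotation into a negative one at the end of the fibre. A large multiple of the resulting vector satisfies (2), so Proposition 1 applies. The cycle lies in a sphere $S^{n-1}$, so it is contractible for $n\ge4$.

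*Torus bundles.* Apply Smale's derived-from-Anosov construction [25, §17.2] to the inverse matrix, and invert the result. This gives a smooth diffeomorphism $P$ of $T^2$, isotopic to the matrix, that preserves the oriented linear unstable direction $\partial_y$.

It has a sink at $0$. The complement of the basin is a hyperbolic repeller with unstable direction $\partial_y$, and it has measure zero [26]. In local eigencoordinates $(x,y)$, the sink lies in an invariant open segment $I$ of the $y$-axis bounded by two saddles. By modifying the $y$-component near the sink, we may assume that $P$ is a homothety there.

Suspend $P$ under a smooth roof $\rho>0$, identifying $(p,s)$ with $(Pp,s-\rho(p))$. The sink becomes a limit cycle whose basin has full measure. Its phase, and the strong unstable direction off the cycle, are

$$\tau=s-\sum_{j\ge0}\big(\rho\circ P^j-\rho(0)\big),\qquad\mathbf w=\partial_y-\sum_{j\ge1}\partial_y(\rho\circ P^{-j})\,\partial_s .$$

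The form $d\tau$ is dominant on a small trapping tube around the cycle. The field $\mathbf w$ is dominant outside it, because backward trajectories converge to the suspended hyperbolic repeller. By Lemma 2, it suffices to arrange that

$$d\tau(\mathbf w)=-\sum_{j\in\mathbb Z}\partial_y(\rho\circ P^j)>0\tag{7}$$

on a compact fundamental annulus of the punctured basin.

Let $k$ be the $P$-invariant function on the punctured basin that equals $y/\sqrt{x^2+y^2}$ near $0$. Then $\partial_yk\ge0$, with equality only on $I$. Choose $\nu$ smooth and compactly supported in the punctured basin, with $\sum_j\nu\circ P^j=1$. Choose a smooth $\rho_0$ equal to $y$ near $\bar I$. Put

$$\rho=C-\rho_0-\kappa\,\nu k .$$

The expression in (7) becomes $\sum_j\partial_y(\rho_0\circ P^j)+\kappa\,\partial_yk$. Its first term is continuous and positive on $I$. So (7) holds for large $\kappa$, and a large $C$ then makes $\rho$ positive. ∎
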